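# The Exact Worst-Case Lifetime of Greedy Wireless Energy Transfer with Multiple Base Stations and Large Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract**—When one base station powers a sensor network with unlimited energy buffers, charging the node of least residual lifetime is optimal. This paper asks how much lifetime that rule loses when $K$ base stations with overlapping ranges each follow it. We assume unlimited buffers and a transfer efficiency that, within range, depends only on the receiving node. In the limit of large initial energies, we determine the exact worst-case fraction of the optimal lifetime for every overlap graph and every choice of transmit powers. For equal powers it is $\min_v\prod_{k\ne v}\frac{\operatorname{dist}(v,k)}{\operatorname{dist}(v,k)+1}$, where the distances are taken in the overlap graph. This is about $4/K^2$ for stations on a line, $e^{-\Theta(\sqrt K)}$ on a square grid, and $2^{1-K}$ when one station overlaps all the others. We also determine the exact worst case over all networks with $K$ stations when the greedy rule is given extra power. In particular, doubling the power guarantees more than 79% of the original optimal lifetime, for every $K$.

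## I. INTRODUCTION

Wireless energy transfer (WET) prolongs the life of a wireless sensor network (WSN) by letting a base station direct an energy beam at one node per time slot. Du, Fischione and Xiao [1] studied how to schedule this beam. Their greedy-based charging (GBC) algorithm always serves the node that would expire first, and they proved it optimal when the energy buffers are unlimited. They named networks with several base stations as future work.

GBC extends to such networks without any coordination, since each station can serve the most urgent node in its own range. The result need not be optimal, because a station may spend energy on a shared node that its neighbour could have sustained alone. We ask how large this loss can be, and how it depends on the way the ranges overlap.

We keep the unlimited buffers and the node-dependent efficiencies of [1], and we let the initial energies grow. Under these assumptions, the contributions are the following.

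- We give a product formula for the worst-case ratio of the GBC lifetime to the optimal lifetime. It is exact for every overlap graph and all transmit powers (Theorems 1 and 2). Even with identical stations and identical node hardware, each additional station can halve the ratio.
- We find the exact worst-case ratio in terms of the number of stations, the lifetime gain that WET can offer, and the extra power given to GBC (Theorem 3). Any fixed relative increase in power gives a guarantee independent of the number of stations. Without it, an optimal gain of $\Gamma$ can fall to order $\sqrt\Gamma$.

Section II reviews earlier work. Section III gives the model and identifies the optimal lifetime. Section IV proves the main results, Section V evaluates them, and Section VI concludes.

## II. RELATED WORKS

Charging the node of least lifetime was used for a mobile charger in [2], and its optimality for one static station was shown in [1]. Distributed charging by several transmitters was studied in [3], which derives an expression for the expected lifetime and assesses its protocols by simulation. Measuring residual energy relative to initial energy is an established way to prolong lifetime in routing and node activation [4], [5]. We use that idea in Proposition 1, which serves only as a benchmark.

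Greedy balancing under eligibility constraints is classical in online algorithms. It has a logarithmic competitive ratio for load balancing [6], and a ratio tending to $1-1/e$ for $b$-matching [7]. In those problems an adversary reveals the eligibility sets over time. Here the ranges are fixed, and the objective is the first time a battery empties. Comparing an algorithm with an optimum that has fewer resources follows [8]. A related phenomenon occurs for total variation on graphs, where the gradient flow can differ from the solution of the fixed-horizon problem [9].

Our analysis leads to repeated averaging on a graph, a process introduced by Häggström [10]. Gollin et al. [11, Proposition 2.1] proved that if a unit mass starts at a vertex $v$ and is averaged along edges, then a vertex set $S$ never holds more than $1-\prod_{k\in S}\frac{\operatorname{dist}(v,k)}{\operatorname{dist}(v,k)+1}$. Lemma 3 below is a weighted, continuous-time version of this inequality, and its invariant is theirs.

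The new steps are the reduction of greedy charging to such an averaging process, the passage from that process to a lifetime bound, and the matching networks. We know of no earlier worst-case lifetime guarantee for GBC with two or more stations.

## III. PROBLEM FORMULATION

Consider $N$ sensor nodes and $K$ base stations. Station $k$ has transmit power $P_k>0$ and a nonempty range $\mathcal N_k$ of nodes. Every node is in at least one range. Node $i$ consumes $f_i>0$ per slot, which may include relaying over a fixed routing tree. It receives $\alpha_iP_k$ when station $k$ charges it, where $\alpha_i>0$, and contributions from different stations add. With unlimited buffers, the lifetime maximization problem is

$$
\begin{aligned}
\max_{\mathbf x}\quad &T\\
\text{s.t.}\quad &E_i(t+1)=E_i(t)+\alpha_i\textstyle\sum_kP_kx_{ki}(t)-f_i,\\
&E_i(t)\ge0\quad\forall i,\ \forall t\le T,\\
&\textstyle\sum_ix_{ki}(t)\le1,\qquad x_{ki}(t)\in\{0,1\},\qquad x_{ki}(t)=0\ \text{ if } i\notin\mathcal N_k.
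\end{aligned}\tag{1}
$$

Under GBC, station $k$ charges in each slot a node $i\in\mathcal N_k$ that minimizes $E_i(t)/f_i$. All our results hold for arbitrary tie-breaking.

The *overlap graph* $H$ has the stations as vertices, with two stations adjacent when their ranges intersect. Its components do not interact, so we assume that $H$ is connected.

Let $r_i=f_i/\alpha_i$ be the *demand* of node $i$. To describe large batteries, let $E_i(0)=n\ell_if_i$, where $\ell_i>0$ is fixed and $n\to\infty$. Without WET, the normalized network lifetime is $L=\min_i\ell_i$. Let $T_n$ be the lifetime under GBC, and put
$$T_{\rm GBC}=\liminf_{n\to\infty}T_n/n .$$

Call a horizon $T>0$ *feasible* if there are shares $\theta_{ki}\ge0$, with $\theta_{ki}=0$ for $i\notin\mathcal N_k$, such that

$$\sum_k\theta_{ki}=1\quad\forall i,\qquad\quad\sum_i\theta_{ki}r_i(T-\ell_i)^+\le P_kT\quad\forall k.\tag{2}$$

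Let $T^*\in(L,\infty]$ be the supremum of the feasible horizons. Every finite $T\le T^*$ is feasible. Proposition 1 will show that $T^*$ is the normalized optimal lifetime.

We study GBC through its fluid limit, a standard device in queueing theory [12]. A *fluid trajectory* consists of measurable powers $u_{ki}(t)\ge0$, for $i\in\mathcal N_k$ and $t\ge0$, and *deadlines* $d_i(t)$, such that

$$
\begin{gathered}
\sum_iu_{ki}(t)=P_k,\qquad d_i(t)=\ell_i+\frac1{r_i}\int_0^t\sum_ku_{ki}(t')\,dt',\\
u_{ki}(t)>0\ \Longrightarrow\ d_i(t)=m_k(t):=\min_{j\in\mathcal N_k}d_j(t).
\end{gathered}\tag{3}
$$

Thus $d_i(t)$ is the time at which node $i$ would expire if charging stopped at $t$. Write $m(t)=\min_id_i(t)$. Trajectories are continued after the network expires.

*Lemma 1:* If every fluid trajectory has $m(t)>t$ on $[0,t_0]$, then $T_{\rm GBC}\ge t_0$. If every fluid trajectory has $m(t_0)<t_0$, then $\limsup_nT_n/n\le t_0$.

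*Proof:* Run GBC forever, allowing negative energies. Let $U^n_{ki}(t)=\frac{P_k}{n}\sum_{t'<nt}x_{ki}(t')$ when $nt$ is an integer, and interpolate linearly. Put $d_i^n=\ell_i+\sum_kU_{ki}^n/r_i$. Then $E_i(nt)=nf_i(d^n_i(t)-t)$, so each station serves a node of least $d_i^n$ in its range.

The functions $U^n_{ki}$ are uniformly Lipschitz. Hence every subsequence has a further subsequence converging locally uniformly, say to $U_{ki}$. If $d_i(t)>m_k(t)$ in the limit, then for large $n$ station $k$ does not serve $i$ in a fixed neighbourhood of $t$. So $u_{ki}=U'_{ki}$ satisfies (3), after modification on a null set. Both assertions follow from the uniform convergence. ■

We will repeatedly use the following fact. At almost every point, the minimum or maximum of finitely many Lipschitz functions has the same derivative as each function that attains it.

*Proposition 1:* The optimal value of Problem (1), divided by $n$, tends to $T^*$. The same limit is achieved if each station charges the node of least $E_i(t)/E_i(0)$ in its range.

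*Proof:* Suppose that a schedule survives $nT$ slots. Let $\theta_{ki}$ be the fraction of the energy received by $i$ in these slots that came from $k$, with any admissible shares if $i$ received nothing. Then (2) holds, so $T\le T^*$.

The proof of Lemma 1 also applies to the stated rule, with each station now serving nodes of least $p_i(t)=(d_i(t)-t)/\ell_i$. Let $p=\min_ip_i$. Let $A$ be the set of minimizers at time $t$, and let $R$ be the set of stations whose ranges meet $A$. These stations send all their power to $A$. For a feasible $T$ and almost every $t$,
$$p'(t)\sum_{i\in A}r_i\ell_i=\sum_{k\in R}P_k-\sum_{i\in A}r_i\ge-\frac1T\sum_{i\in A}r_i\ell_i,$$
where the inequality comes from summing (2) over $k\in R$. Thus $p(t)\ge1-t/T>0$ for $t<T$. ■

*Remark 1:* By Proposition 1, a rule without coordination can be asymptotically optimal. Any gap between $T_{\rm GBC}$ and $T^*$ is therefore caused by ranking the nodes by urgency.

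## IV. SOLUTION METHOD

For stations $v$ and $k$, let $D_{vk}$ be the least total power of the stations on a path from $v$ to $k$ in $H$, both ends included. In particular $D_{vv}=P_v$. Define

$$c_v=\prod_{k\ne v}\Big(1-\frac{P_k}{D_{vk}}\Big),\qquad c(H,P)=\min_vc_v.\tag{4}$$

We will show that $c(H,P)$ is exactly the worst-case value of $T_{\rm GBC}/T^*$.

### A. From charging to averaging

The first step is to use the deadline as the independent variable in place of time. Fix a fluid trajectory. Each $m_k$ is continuous and nondecreasing. It tends to infinity, because $P_kt\le\sum_ir_i(m_k(t)-\ell_i)^+$. For $z\ge0$, put
$$\tau_k(z)=\inf\{t\ge0:m_k(t)\ge z\},\qquad h_k(z)=z-\tau_k(z).$$
We call $h_k(z)$ the *lead* of station $k$. It measures how far in advance all nodes of $\mathcal N_k$ have been supplied up to time $z$. Note that $h_k(z)\ge0$ if and only if $m_k(z)\ge z$.

The next lemma says that the demand of a node is always met by stations of greatest lead among those that reach it.

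*Lemma 2:* The leads are Lipschitz, with $h_k(0)=0$. There are measurable functions $w_{ki}(z)\ge0$, zero for $i\notin\mathcal N_k$, such that for almost every $z$,

$$\sum_kw_{ki}(z)=r_i\mathbf 1\{z>\ell_i\},\qquad P_kh_k'(z)=P_k-\sum_iw_{ki}(z),\tag{5}$$

$$w_{ki}(z)>0\ \text{ and }\ i\in\mathcal N_j\quad\Longrightarrow\quad h_k(z)\ge h_j(z).\tag{6}$$

*Proof:* Define the measures $\mu_{ki}(B)=\int_0^\infty u_{ki}(t)\mathbf 1\{d_i(t)\in B\}\,dt$. We have $\sum_ku_{ki}=r_id_i'$, and $d_i$ is Lipschitz and nondecreasing from $\ell_i$ to infinity. So $\sum_k\mu_{ki}$ is $r_i$ times Lebesgue measure on $(\ell_i,\infty)$. Hence the $\mu_{ki}$ have densities $w_{ki}$ that satisfy the first identity in (5).

By (3),
$$\sum_i\mu_{ki}([0,z))=P_k\int_0^\infty\mathbf 1\{m_k(t)<z\}\,dt=P_k\tau_k(z).$$
This gives the Lipschitz property and the second identity.

Finally, suppose that $u_{ki}(t)>0$ and $i\in\mathcal N_j$, and let $z=d_i(t)$. Since $m_k(t)=z$, we have $\tau_k(z)\le t$. Since $m_j(t)\le z$, we have $\tau_j(z')>t$ for all $z'>z$, and so $\tau_j(z)\ge t$ by continuity. Therefore $\mu_{ki}$ gives no mass to $\{z:h_k(z)<h_j(z)\}$, which proves (6). ■

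Lead thus passes from stations that have more of it to neighbours that have less. We compare this process with the linear system

$$P_k\xi_k'(z)=\sum_j\kappa_{jk}(z)\big(\xi_j(z)-\xi_k(z)\big).\tag{7}$$

Here the coefficients $\kappa_{jk}=\kappa_{kj}\ge0$ are bounded, measurable, and zero unless $jk$ is an edge of $H$. Let $M(z,y)$ be the transition matrix of (7), so that $\xi(z)=M(z,y)\xi(y)$ for $y\le z$. Its entries are continuous, and they are nonnegative because the off-diagonal coefficients of (7) are nonnegative.

The following lemma adapts [11, Proposition 2.1].

*Lemma 3:* For all such coefficients, all stations $v$ and all $y\le z$, we have $M_{vv}(z,y)\ge c_v$.

*Proof:* Start (7) at $y$ with $\xi_v=1/P_v$ and all other coordinates zero. Write $D_k=D_{vk}$. For a set $S$ of stations, let
$$X(S)=\sum_{k\in S}P_k\xi_k,\qquad Q(S)=\prod_{k\in S}\Big(1-\frac{P_k}{D_k}\Big).$$
Put $F=\max_S\,[X(S)+Q(S)]$. Since $Q(S)=0$ whenever $v\in S$, we have $F=1$ initially.

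Let $S$ be a maximizer, and let $ab$ be an edge with $a\in S$ and $b\notin S$. Comparing $S$ with $S\cup\{b\}$ and with $S\setminus\{a\}$ gives
$$\xi_b\le\frac{Q(S)}{D_b},\qquad\xi_a\ge\frac{Q(S\setminus\{a\})}{D_a}.$$
Now $Q(S)=Q(S\setminus\{a\})(D_a-P_a)/D_a$, and $D_a-P_a\le D_b$ by the definition of the $D_k$. Hence $\xi_b\le\xi_a$.

By (7), the derivative of $X(S)$ is therefore nonpositive. So $F'\le0$ almost everywhere, and $F\le1$ throughout. Take $S$ to be all stations except $v$. Since (7) preserves $\sum_kP_k\xi_k=1$, we obtain $1-P_v\xi_v(z)+c_v\le1$. As $P_v\xi_v(z)=M_{vv}(z,y)$, the lemma follows. ■

### B. Lifetime guarantee

*Theorem 1:* Consider Problem (1) with overlap graph $H$ and powers $P$. Then
$$T_{\rm GBC}\ge c(H,P)\,T^*.$$

*Proof:* Write $c=c(H,P)$. Fix a feasible horizon $T$ with shares $\theta$, and fix a fluid trajectory. Steps 1 to 3 show that all leads are nonnegative on $[0,cT]$.

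*Step 1: sources and transfers.* Define
$$b_k(z)=P_k-\sum_i\theta_{ki}r_i\mathbf 1\{z>\ell_i\},\qquad\phi_{kj}(z)=\sum_iw_{ki}(z)\theta_{ji}.$$
Each $b_k$ is nonincreasing, and $\int_0^Tb_k\ge0$ by (2). We have $\sum_j\phi_{kj}=\sum_iw_{ki}$ and $\sum_j\phi_{jk}=P_k-b_k$. So (5) becomes

$$P_kh_k'=b_k+\sum_{j\ne k}(\phi_{jk}-\phi_{kj}).\tag{8}$$

For $j\ne k$, (6) shows that $\phi_{kj}>0$ only if $jk$ is an edge of $H$ and $h_k\ge h_j$.

*Step 2: linearization.* Transfers can occur between stations of equal lead, so we regularize. Fix $\eta>0$, and for $j\neq k$ put
$$\gamma_{kj}=\frac{\phi_{kj}}{|h_k-h_j|+\eta},\qquad\kappa_{jk}=\gamma_{jk}+\gamma_{kj}.$$
Then $\phi_{kj}=\gamma_{kj}(h_k-h_j+\eta)$, and $\kappa$ is admissible in (7). Let $g$ solve
$$P_kg_k'=b_k+\sum_j\kappa_{jk}(g_j-g_k),\qquad g(0)=0.$$
By (8), the difference $e=h-g$ satisfies
$$
\frac12\Big(\sum_kP_ke_k^2\Big)'
=-\sum_{k\ne j}\gamma_{kj}(e_k-e_j+\eta)(e_k-e_j)
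\le\frac{\eta^2}4\sum_{k\ne j}\gamma_{kj}
\le\frac\eta4\sum_ir_i .
$$
Hence $g\to h$ uniformly on $[0,T]$ as $\eta\to0$. It suffices to prove $g_k(z)\ge0$ for $z<cT$.

*Step 3: every source contributes a nonnegative amount.* By variation of constants,

$$g_k(z)=\sum_j\frac1{P_j}\int_0^zM_{kj}(z,y)\,b_j(y)\,dy.\tag{9}$$

Fix $j$. The function $\sigma(y)=\int_0^yb_j$ is concave, with $\sigma(0)=0$ and $\sigma(T)\ge0$. Choose $y_0\in[0,z]$ such that $b_j\ge0$ on $(0,y_0)$ and $b_j\le0$ on $(y_0,z)$. Concavity gives

$$\sigma(z)\ge\frac{T-z}{T-y_0}\,\sigma(y_0)\ge(1-c)\,\sigma(y_0).\tag{10}$$

Let $\bar M$ be the maximum of $M_{kj}(z,y)$ over $y\in[y_0,z]$, attained at $y_1$. For $y\le y_0$, we have $M(z,y)=M(z,y_1)M(y_1,y)$. Nonnegativity and Lemma 3 then give
$$M_{kj}(z,y)\ge M_{kj}(z,y_1)\,M_{jj}(y_1,y)\ge c\bar M.$$
The $j$th integral in (9) is therefore at least
$$c\bar M\sigma(y_0)-\bar M\big(\sigma(y_0)-\sigma(z)\big),$$
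which is nonnegative by (10). Thus $h\ge0$, and so $m(t)\ge t$, on $[0,cT]$.

*Step 4: strict inequality.* Let $0<\varepsilon<L$. Subtracting $\varepsilon$ from all deadlines gives a fluid trajectory of the network with parameters $\ell_i-\varepsilon$. Since $\ell_i-\varepsilon\ge(1-\varepsilon/L)\ell_i$, the horizon $(1-\varepsilon/L)T$ is feasible for that network. Applying Steps 1 to 3 to it gives $m(t)\ge t+\varepsilon$ for $t\le c(1-\varepsilon/L)T$. Now apply Lemma 1, and let $\varepsilon\to0$ and $T\to T^*$. ■

### C. Tightness for every overlap graph

In the following networks, one station needs its initial lead to cover a small permanent deficit. GBC makes it share that lead with the other stations one after another, and none of it comes back.

*Theorem 2:* For every connected graph $H$, all powers $P$ and every $\varepsilon\in(0,1)$, there is an instance of Problem (1) with overlap graph $H$ and powers $P$ such that $T^*<\infty$ and
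$$\limsup_{n\to\infty}T_n/n\le\big(c(H,P)+3\varepsilon\big)\,T^*.$$

*Proof:* Let $v$ attain the minimum $c$ in (4), and write $D_k=D_{vk}$. Choose a spanning tree of $H$ rooted at $v$ whose parent map $\pi$ satisfies $D_k=D_{\pi(k)}+P_k$. Number the stations in depth-first preorder, so that $v=1$.

*Construction.* Put $C_1=1$ and $z_2=1$. For $k=2,\dots,K$ in turn, choose $\eta_k>0$ with $\eta_k\le\varepsilon P_k/(2z_k)$ and, if $k\ge3$, with $\eta_k\le\eta_{k-1}$. Then set
$$C_k=\varepsilon+\Big(1-\frac{P_k}{D_k}\Big)(C_{k-1}-\varepsilon),\qquad z_{k+1}=z_k+\frac{P_k(C_k-\varepsilon)}{\eta_k}.$$
The $z_k$ increase, and $C_K=\varepsilon+(1-\varepsilon)c$. Put $\delta=\varepsilon/z_{K+1}$. The nodes are as follows.

- Station 1 has a private node, meaning one in no other range, with demand $(1+\delta)P_1$ and $\ell=1$.
- Each station $k\ge2$ has a private node with demand $P_k-\eta_k$ and $\ell=\varepsilon/2$.
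- Each station $k\ge2$ shares with $\pi(k)$ a node with demand $\eta_k$ and $\ell=z_k$.
- For each remaining edge of $H$, its two ends share a node with $\ell>1+4/\delta$. These nodes have no effect in the range of $z$ considered below.

Assign the node shared by $k$ and $\pi(k)$ entirely to $k$. Then (2) holds for $T=1+1/\delta$. The private node of station 1 permits no larger horizon, so $T^*=1+1/\delta$.

*Lead equations.* Fix any fluid trajectory. For $k\ge2$, let $y_k(z)=w_{\pi(k),i}(z)$, where $i$ is the node shared by $k$ and $\pi(k)$. Then $0\le y_k\le\eta_k$, and $y_k=0$ for $z<z_k$. From (5),
$$h_1(1)=1,\qquad P_kh_k(z_k)=\eta_kz_k+(P_k-\eta_k)\varepsilon/2\le\varepsilon P_k\quad(k\ge2).$$
Also from (5),

$$
\begin{aligned}
P_1h_1'&=-\delta P_1-\textstyle\sum_{j:\pi(j)=1}y_j&&(z>1),\\
P_kh_k'&=y_k-\textstyle\sum_{j:\pi(j)=k}y_j&&(z>z_k,\ k\ge2).
\end{aligned}\tag{11}
$$

For almost every $z>z_k$, (6) gives

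$$y_k=\eta_k\ \text{ if }h_{\pi(k)}>h_k,\qquad y_k=0\ \text{ if }h_{\pi(k)}<h_k.\tag{12}$$

*Claim.* For every $k$, each station $j$ on the tree path from 1 to $k$ has $h_j(z_{k+1})\le C_k$.

This holds for $k=1$. Let $k\ge2$, and let $\Pi$ be the tree path from 1 to $\pi(k)$, whose total power is $D_k-P_k$. In a preorder, $\Pi$ is contained in the path from 1 to $k-1$. So $h_j(z_k)\le C_{k-1}$ for $j\in\Pi$, by induction.

On $[z_k,z_{k+1}]$, define
$$V(z)=C_{k-1}-\frac{\eta_k(z-z_k)}{D_k-P_k},\qquad Y(z)=\varepsilon+\frac{\eta_k(z-z_k)}{P_k}.$$
Both equal $C_k$ at $z_{k+1}$, so $Y\le V$ on this interval. By (11), $h_k\le Y$ there.

It remains to show that $\Phi=\sum_{j\in\Pi}P_j(h_j-V)^+$, which is zero at $z_k$, stays zero. Let $A=\{j\in\Pi:h_j(z)>V(z)\}$. Almost everywhere, $\Phi'=\sum_{j\in A}P_j(h_j'-V')$. Suppose that $A$ is nonempty, and sum (11) over $A$.

- A positive term $y_j$ cancels if $\pi(j)\in A$, and vanishes by (12) otherwise.
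- Let $j$ be the deepest station in $A$, and let $j'$ be its successor on the path to $k$. Then $h_{j'}\le V<h_j$ and $j'\le k$, so $y_{j'}=\eta_{j'}\ge\eta_k$. The term $-y_{j'}$ is not cancelled.

Therefore
$$\Phi'\le-\eta_k+\eta_k\frac{\sum_{j\in A}P_j}{D_k-P_k}\le0,$$
which proves the claim.

In particular, $h_1(z_{K+1})\le C_K\le c+\varepsilon$. Since $h_1'\le-\delta$, the lead $h_1$ is negative at
$$t_0=z_{K+1}+\frac{c+2\varepsilon}\delta=\frac{c+3\varepsilon}\delta.$$
Thus $m(t_0)<t_0$, and Lemma 1 completes the proof. ■

*Corollary 1:* Consider Problem (1) with $K$ stations of equal power and overlap graph $H$. The infimum of $T_{\rm GBC}/T^*$ over such networks with $T^*<\infty$ is
$$\min_v\prod_{k\ne v}\frac{\operatorname{dist}(v,k)}{\operatorname{dist}(v,k)+1}.$$
It is at least $2^{1-K}$, with equality exactly when some station overlaps all the others. It equals $1/\lfloor(K+1)^2/4\rfloor$ for a path, and it is $e^{-\Theta(\sqrt K)}$ for a square grid.

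*Proof:* With equal powers, $P_k/D_{vk}=1/(\operatorname{dist}(v,k)+1)$, so Theorems 1 and 2 give the formula. Each factor is at least $1/2$, with equality only at distance one.

For the $a$th vertex of a path, the product telescopes to $1/(a(K+1-a))$.

In the grid, all distances are below $2\sqrt K$, and at most $4d$ vertices lie at distance $d$ from $v$. Hence $-\ln c_v$ lies between $(K-1)\ln(1+1/(2\sqrt K))$ and $8\sqrt K$. ■

*Remark 2:* The loss does not rely on heterogeneous hardware. If the powers are rational, all parameters in Theorem 2 can be chosen rational. Each node can then be split into copies with the same $\ell$ and the same stations, so that all nodes have a common $f$ and $\alpha$. Summing over the copies leaves (2), (11) and (12) unchanged. The same upper bound therefore holds for every rule that coincides with GBC on identical nodes, such as charging the node of least residual energy.

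### D. Extension to extra power and bounded gain

Let $T_{\rm GBC}(s)$ be the normalized GBC lifetime when all powers are multiplied by $s\ge1$. The benchmark $T^*$ still refers to the original powers. When $T^*<\infty$, we call $\Gamma=T^*/L>1$ the *gain* of the network. Define
$$\psi(x)=1-x-\Big(1-\frac1\Gamma\Big)\Big[\Big(1-\frac{sx}K\Big)^+\Big]^K.$$
This function is concave, with $\psi(0)>0\ge\psi(1)$. It therefore has a unique zero $\beta=\beta(K,s,\Gamma)$ in $(0,1]$, and it is positive on $[0,\beta)$. For $s\ge K$, we have $\beta=1$.

*Theorem 3:* Every instance of Problem (1) with $K$ stations and gain $\Gamma$ satisfies
$$T_{\rm GBC}(s)\ge\beta(K,s,\Gamma)\,T^*.$$
For $1\le s<K$ and every $\Gamma>1$, no larger constant holds for all ranges and powers.

*Proof:* *Guarantee.* Rescale time so that $T^*=1$, and let $\theta$ satisfy (2) for $T=1$. Take a fluid trajectory with powers $sP_k$, and a time $t_0$ with $m(t_0)<1$.

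At almost every $t\le t_0$, let $A$ be the set of nodes with $d_i(t)=m(t)$, and let $R$ be the set of stations whose ranges meet $A$. Put $\rho_k=\sum_{i\in A}\theta_{ki}r_i$. The stations in $R$ send all their power to $A$, so
$$m'(t)\sum_{k\in R}\rho_k=m'(t)\sum_{i\in A}r_i=s\sum_{k\in R}P_k.$$
Thus $m'(t)\rho_k\ge sP_k$ for some $k\in R$. Label the time $t$ with the least such $k$. Let $a_k(t)$ be $s$ times the measure of the times in $[0,t]$ labelled $k$. Then $\sum_ka_k(t)=st$.

The function
$$W_k(t)=\frac1{P_k}\sum_i\theta_{ki}r_i\big(1-d_i(t)\big)^+$$
is nonincreasing and starts at a value of at most 1. Its derivative is at most $-s$ at almost every time labelled $k$. Hence $W_k\le1-a_k$. At a time labelled $k$, it follows that

$$1-a_k\ge W_k\ge\frac{\rho_k(1-m)}{P_k}\ge\frac{s(1-m)}{m'}.\tag{13}$$

The last expression is bounded away from zero on $[0,t_0]$, because $m$ is Lipschitz and $m\le m(t_0)<1$. Since $a_k$ is continuous and grows only at times labelled $k$, each $1-a_k$ is also bounded away from zero there.

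By (13), $m'/(1-m)\ge\sum_ka_k'/(1-a_k)$ almost everywhere. Integration and the inequality of arithmetic and geometric means give
$$1-m(t_0)\le\Big(1-\frac1\Gamma\Big)\prod_k\big(1-a_k(t_0)\big)\le\Big(1-\frac1\Gamma\Big)\Big(1-\frac{st_0}K\Big)^K,$$
with $st_0<K$. Hence $m(t)-t\ge\psi(t)$ whenever $m(t)<1$, and this inequality is immediate when $m(t)\ge1$. Lemma 1 gives $T_{\rm GBC}(s)\ge\beta$.

*Tightness.* Let $s<K$, so that $\beta<1$. Put $\lambda=1-s\beta/K$ and
$$\ell_k=1-(1-1/\Gamma)\lambda^{k-1},\qquad k=1,\dots,K+1.$$
Then $\ell_1=1/\Gamma$ and $\ell_{K+1}=\beta$. For $0<\varepsilon<\beta/K$, take nodes $1,\dots,K$ with these values $\ell_k$, and let
$$P_k=\varepsilon^k,\qquad r_k=\frac{P_k}{1-\ell_k},\qquad\mathcal N_1=\{1\},\qquad\mathcal N_k=\{k-1,k\}\quad(k\ge2).$$
Assigning node $k$ to station $k$ shows that the horizon 1 is feasible. For $T>1$ we have $\sum_kr_k(T-\ell_k)>T\sum_kP_k$. So $T^*=1$, and the gain is $\Gamma$.

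Put $\hat t_k=k(\beta/K-\varepsilon)$. We claim that every fluid trajectory satisfies

$$d_k(t)\le\ell_k+s(1-\ell_k)\big[(t-\hat t_{k-1})^++\varepsilon t\big]\qquad(0\le t\le1).\tag{14}$$

The term $\varepsilon t$ covers everything that station $k+1$ can supply. So (14) holds provided that station $k$ does not serve node $k$ before $\hat t_{k-1}$, which is trivial for $k=1$. If (14) holds for some $k<K$, then for $t<\hat t_k$,
$$d_k(t)<\ell_k+s(1-\ell_k)\beta/K=\ell_{k+1}\le d_{k+1}(t).$$
Thus station $k+1$ does not serve node $k+1$ before $\hat t_k$, which completes the induction.

For $k=K$ and $\beta<t\le1$, (14) gives
$$d_K(t)\le\beta+s(1-\ell_K)(t-\beta+K\varepsilon).$$
Here $s(1-\ell_K)=1+\psi'(\beta)<1$, because $\psi$ is concave and $\psi(0)>\psi(\beta)$. For each such $t$, we therefore have $d_K(t)<t$ once $\varepsilon$ is small enough. Lemma 1 completes the proof. ■

*Corollary 2:* Consider Problem (1) with $T^*<\infty$.

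i) For $s>1$, let $\beta_s$ be the positive root of $1-x=e^{-sx}$. Then $T_{\rm GBC}(s)\ge\beta_sT^*$, and $\beta_s$ is the largest constant valid for all networks.

ii) For $s=1$ and fixed $K\ge2$, the infimum of $T_{\rm GBC}/L$ over the networks of gain $\Gamma$ is asymptotic to $\sqrt{2K\Gamma/(K-1)}$ as $\Gamma\to\infty$. For $K=2$ it is exactly $2\Gamma/(1+\sqrt\Gamma)$.

*Proof:* We have $\psi(x)\ge1-x-e^{-sx}$, and $\psi$ converges pointwise to this bound as $K,\Gamma\to\infty$. This gives i).

For $s=1$ and $K\ge2$, we have $(1-x/K)^K>1-x$ on $(0,1]$, so $\beta\to0$ as $\Gamma\to\infty$. Expanding $\psi(\beta)=0$ gives $1/\Gamma\sim(K-1)\beta^2/(2K)$. For $K=2$ the equation is quadratic, with root $\beta=2/(1+\sqrt\Gamma)$. The infimum in ii) equals $\beta\Gamma$ by Theorem 3. ■

## V. NUMERICAL RESULTS

The values in this section are evaluations of the formulas above. They describe worst cases and do not come from simulation.

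Table I shows that the layout matters as much as the number of stations.

**TABLE I.** Worst-case ratio $T_{\rm GBC}/T^*$ for equal powers.

| $K$ | Line | Square grid | One station overlaps all |
|---|---|---|---|
| 4 | $1/6$ | $1/6$ | $1/8$ |
| 9 | $1/25$ | $1/81$ | $1/256$ |
| 25 | $1/169$ | $1/10000$ | $2^{-24}$ |

Table II shows that such losses require a large gain. The simulations in [1] report gains of about 1.5 to 2. For optimal gains in that range, GBC retains more than 76% of the optimal lifetime with any number of stations.

**TABLE II.** The ratio $\beta(K,1,\Gamma)$, rounded down.

| | $\Gamma=1.5$ | $\Gamma=2$ | $\Gamma=10$ | $\Gamma=100$ |
|---|---|---|---|---|
| $K=2$ | 0.89 | 0.82 | 0.48 | 0.18 |
| $K\to\infty$ | 0.85 | 0.76 | 0.39 | 0.13 |

With extra power, the guarantee needs no bound on the gain: Corollary 2 gives $\beta_{1.5}>0.58$ and $\beta_2>0.79$.

## VI. CONCLUSIONS AND FUTURE WORKS

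We determined how far GBC can fall below the optimal lifetime when several base stations use it, for unlimited buffers, node-dependent efficiencies and large initial energies. The worst-case ratio is an explicit product over the overlap graph, and it can be exponentially small in the number of stations. Extra power gives a guarantee independent of that number, and ranking nodes by the remaining fraction of their initial energy removes the loss asymptotically.

The exact ratios for finite buffers, for small initial energies, and for efficiencies that depend on both the station and the node remain open.
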